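# Who Am I Among Unknown Types? Interactive Recommendation that Competes with the Best Questionnaire

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive recommendation: each of $n$ players has an unknown binary preference vector over $m$ objects, probes one entry of it per round, and shares the results on a billboard. The known guarantees for arbitrary preferences take $\Omega(K)$ rounds to serve $K\le m$ communities of equal size. Yet a player who is handed the list of the $K$ typical tastes can often find the nearest one with far fewer probes. We show that most players do not need the list.

Let $X$ be any list of $K$ vectors such that some $q$-probe procedure, knowing $X$, finds a $c$-approximate nearest member of $X$ for every preference vector. Our algorithm is given only constants $c,\varepsilon$ and a number of rounds $T$. With high probability, all but $\tilde O((Km+qn)/T)$ honest players output a vector whose error is at most $c+\varepsilon$ times their distance from $X$. Both terms of the bound are necessary in the worst case. Preferences are arbitrary, and any number of players may lie, provided that the posts of a round are simultaneous. The algorithm uses exponential local computation. For honest players we also give a polynomial-time algorithm, with factor $O(\log(n+m))$ in place of $c+\varepsilon$.

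## 1 Introduction

A well-informed shopkeeper needs only a few questions to place a new customer. She knows which kinds of customers exist and which products tell them apart. A recommendation system that starts with no data knows neither. It must discover the tastes, design the questions and ask them, while no single user tries more than a few products.

Alon, Awerbuch, Azar and Patt-Shamir [1] showed that a constant fraction of the users who have similar tastes can learn them in polylogarithmic time, whatever the other users like, as long as there are about as many users as objects. They also described an ideal. A community of $n^*$ users who know each other can divide the $m$ objects among themselves and finish in $m/n^*$ rounds. Their algorithm and its successors pay at least a further $n/n^*$ rounds, which is the number of communities of that size that fit in the population. When users far outnumber objects, this second cost dominates. In polylogarithmic time these results distinguish only polylogarithmically many tastes, however large the population is.

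The second cost is sometimes unavoidable. Suppose that each of $K$ communities likes only its own block of $r$ objects. Even a user who knows all the blocks needs $\Omega(K)$ probes to find his own.

Now add $r\gg\log K$ further objects, on which community $i$ follows the $i$th word of a good error-correcting code (compare the example in [19]). The informed user now needs only $O(\log K)$ probes, even if his vector is noisy. The difficult submatrix is still present, but he can bypass it. Uninformed users do not know the code, where it is located, or that it exists.

We ask whether uninformed users can do about as well as the informed user *for every list of tastes*. We show that most of them can, at an additional cost close to the ideal $m/n^*$.

### 1.1 Problem Statement and Results

**Statement of the problem.** Each of $n$ players $p$ has a vector $v(p)\in\{0,1\}^m$, initially unknown to everybody. In one round a player may read the billboard, probe one entry of his own vector, and post a message under his name. At the end he outputs a vector $w(p)$. His *error* is the Hamming distance $\mathrm{dist}(w(p),v(p))$. As in [1], the cost is the number of rounds. We write $N=n+m$, and $\tilde O$ hides powers of $\log N$.

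Some players may be *dishonest*. They may collude, know all the vectors, and post anything. Posts are simultaneous: dishonest players see neither the honest posts of the current round nor the coins and probes that honest players have not yet posted.

**Evaluating the algorithms.** Our benchmark is the approximate version of the *Choose_Closest* problem of [1].

**Definition 1.1.** A *$(q,c)$-questionnaire* for a nonempty list $X\subseteq\{0,1\}^m$ is a randomized procedure, which may depend on $X$, with the following property. For every $v\in\{0,1\}^m$, it adaptively probes at most $q$ entries of $v$ and outputs some $x\in X$, and with probability at least $2/3$,
$$\mathrm{dist}(x,v)\le c\cdot\mathrm{dist}(v,X).$$
We denote by $Q_c(X)$ the least integer $q\ge1$ for which such a procedure exists.

**Theorem 1.1 (Main result).** *Fix constants $c\ge1$ and $0<\varepsilon\le1$. For every $T$ there is a $T$-round algorithm, with unrestricted local computation, that has the following property. For all preference vectors, every set of dishonest players and every list $X$, with probability at least $1-1/N$, all but*
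$$O\!\left(\frac{|X|\,m+Q_c(X)\,n}{T}\,\log^7N\right)$$
*honest players satisfy $\mathrm{dist}(w(p),v(p))\le(c+\varepsilon)\,\mathrm{dist}(v(p),X)$.*

The list appears only in the analysis, and it may be chosen to fit the preferences. The numerator is the total work of reading the list and then giving every player the best questionnaire.

For example, take $K$ communities of $n^*=n/K$ players each, and let $X$ consist of their centers. Then $99\%$ of the players succeed within
$$\tilde O\big(m/n^*+Q_c(X)\big)$$
rounds, whereas the earlier bounds are $\Omega(m/n^*+K)$. For $c>1$ we always have $Q_c(X)=\tilde O(K)$, and $Q_c(X)$ can be exponentially smaller. It is polylogarithmic for every list of bounded doubling dimension, so in that case polylogarithmic time suffices for as many as $n/m$ communities. The case $|X|=1$ implies the main theorem of [1], up to logarithmic factors. Both consequences are proved in Section 6.1.

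The next theorem shows that the benchmark is a barrier for every list, up to the value of $c$, and that both kinds of exceptions occur.

**Theorem 1.2.** *Consider any $T$-round algorithm run by honest players.*

*(a) If $T<Q_{2c+1}(X)$, then for some preferences, more than $n/3$ players in expectation have error above $c\cdot\mathrm{dist}(v(p),X)$. This holds even if the algorithm is given $X$.*

*(b) If $1\le q\le4T\le m$, there are preferences and a list with $|X|=q$ and $Q_1(X)\le q$ for which, in expectation, at least $qn/(8T)$ players have $v(p)\in X$ and $w(p)\ne v(p)$.*

*(c) Suppose $K\ge2$, $2T\le m$, $Km\le2nT$, and $m/\log K$ exceeds a suitable constant. Then there are preferences and a list with $|X|=K$ and $Q_2(X)=O(\log K)$ for which that expectation is at least $Km/(8T)$.*

The algorithm of Theorem 1.1 performs exponential computations between probes. Polynomial time is possible with a larger approximation factor.

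**Theorem 1.3.** *Fix $c\ge1$, and suppose that all players are honest. For every $T$ there is a $T$-round algorithm with polynomial local computation such that, for all preferences and every list $X$, with probability at least $1-1/N$, all but $\tilde O((|X|m+Q_c(X)n)/T)$ players have error $O(\log N)\cdot\mathrm{dist}(v(p),X)$.*

We do not know whether this bound can be attained with a constant factor in polynomial time.

**Our techniques and paper organization.** The algorithm, outlined in Section 3, repeatedly halves the error of each player's estimate. The difficulty is that the remaining errors may be so sparse that a typical player never sees one by sampling.

Algorithm Sieve (Section 4) deals with this. Given a large family of experts, each suggesting a few objects to each player, it finds for most players a small set containing most of the errors that any one expert points to. Section 5 turns every possible list of tastes into an expert. Its key step, Lemma 5.1, shows that if the list has a short questionnaire, then its expert points to many new errors for as long as significant ones remain. At error level $R$ the list takes $\tilde O(KR)$ bits to describe, and its expert points to $\Omega(R)$ errors per player. The two factors of $R$ cancel, which makes the cost independent of the scale.

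Section 6 removes the knowledge of $K$ and $q$. Sections 7 and 8 prove Theorems 1.3 and 1.2.

## 2 Related work

**Interactive model.** The model is due to Drineas, Kerenidis and Raghavan [10], whose algorithm needs spectral and separation assumptions. Awerbuch et al. [2] reconstruct a vector shared by $\alpha n$ players in $O(\lceil m/n\rceil\log n/\alpha)$ rounds. For $\alpha n$ players of diameter $D$, Alon et al. [1] obtain error $O(D/\alpha)$ in $O(\lceil m/n\rceil\log^{7/2}n/\alpha^2)$ rounds. Gilbert et al. [11] improve the cost and accuracy and tolerate a bounded number of dishonest players. Nisgav and Patt-Shamir [18] reduce the cost further.

These are the closest earlier results. They protect every member of a community, so by the first example of Section 1 their cost must grow with $1/\alpha$. We allow some exceptions, and obtain a cost that depends on the actual tastes.

**Known lists.** Dasgupta, Lee and Long [9] study how to match a user to one of a known set of tastes, with a number of questions within a logarithmic factor of the optimum. Price and Zhou [19] give a competitive algorithm for agnostic active learning of a known class. Herold et al. [13] show that $\tilde O(K)$ probes find a $(1+\varepsilon)$-approximate nearest neighbor in any known list of size $K$. Our contribution is a competitive guarantee when the list is unknown and nobody can afford to read even one of its vectors.

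**Other models.** Online collaborative filtering [4, 5, 6] bounds the number of bad recommendations under generative assumptions. In particular, [6] uses the doubling dimension of the item space. Adaptive matrix completion [3, 14] bounds the total number of probes under incoherence assumptions, and typically reads some vectors in full.

**Borrowed tools.** Running a query algorithm on a fictitious input to find informative coordinates is a classical argument [12], and a noisy version appears in [19]. Lemma 5.1 builds on it. Weight doubling is familiar from [8, 15]. The analysis of Decode uses a PAC-Bayesian argument [16], and Section 7 uses the random partitions of [7, 17].

## 3 The High-Level Algorithm and Basic Building Blocks

**Simplifying assumptions and notation.** Until Section 6, the algorithm is given integers $K\ge|X|$ and $q\ge Q_c(X)$, and a sample size $1\le\tau\le m$. Put
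$$\delta=\frac{\varepsilon}{96c^2},\qquad k=\lceil2/\delta\rceil,\qquad D(p)=\mathrm{dist}(v(p),X).$$
Hidden constants may depend on $c$ and $\varepsilon$. We write $\mathrm{dist}_U$ for the distance restricted to a set $U\subseteq[m]$.

**The main algorithm.** Each player maintains a public estimate $z(p)$, as shown in Figure 1.

> (1) Every player sets $z(p)$ to the zero vector.
>
> (2) For $R=2^{\lceil\log_2(2cm)\rceil},\dots,4,2,1$: run Refine with radius $R$, and replace each $z(p)$ by its result.
>
> (3) Every player keeps all his estimates as candidates for the final output.

*Figure 1: Main algorithm for known $K$ and $q$.*

An iteration of Step 2 is a *phase*. Within a phase, $R$ and the estimates are fixed. Let
$$E(p)=\{j:z(p)_j\ne v(p)_j\}$$
be the set of *errors* of $p$. Call $p$ *active* if he is honest and $|E(p)|\le R$. Let $B_p$ be the Hamming ball of radius $3R$ around $z(p)$, and let $\mathcal B=\bigcup_pB_p$. This set is public, and
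$$|\mathcal B|\le n(m+1)^{3R}\le N^{4R}.\tag{1}$$

Probes are made in *batches*. An honest player uses fresh private coins for each batch and posts only in its last round. Thus, given the past, the honest samples in a batch are independent of each other and of the dishonest posts for that batch. Missing or malformed posts are replaced by a default value.

### 3.1 Choosing among few vectors: Algorithm Tournament

This is a variant of RSelect from [1].

**Lemma 3.1.** *Given $\ell$ vectors and $0<\gamma\le1$, a player can find one whose distance from his own vector is at most $1+\gamma$ times the minimum. This takes $O(\gamma^{-2}\ell\log^2(2\ell)\log(\ell N))$ probes and fails with probability at most $N^{-3}$.*

**Proof:** Assume $\ell\ge2$. Hold a knockout tournament of depth $h=\lceil\log_2\ell\rceil$, and let $\xi=\gamma/(10h)$. In a match between distinct vectors, probe $O(\xi^{-2}\log(\ell N))$ random coordinates on which they differ. The vector that agrees more often with the player's vector $v$ wins.

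By Hoeffding's inequality, with probability at least $1-N^{-3}$, in every match the winner $a$ agrees with $v$ on at least a $1/2-\xi$ fraction of the coordinates where it differs from the loser $b$. Then
$$\mathrm{dist}(a,v)-\mathrm{dist}(b,v)\le2\xi\,\mathrm{dist}(a,b)\le2\xi\big(\mathrm{dist}(a,v)+\mathrm{dist}(b,v)\big).$$
So each level increases the minimum distance by a factor of at most $(1+2\xi)/(1-2\xi)\le e^{5\xi}$. Finally, $e^{5\xi h}\le1+\gamma$. ∎

### 3.2 Estimating distances on a small set: Algorithm Poll

During a phase each player has a public set $U(p)$ of at most $k\tau R$ objects. Let $L=\lceil180\,\delta^{-2}\ln N\rceil$. In Poll, player $p$ probes $kL\tau$ independent uniform objects of $U(p)$ and posts the results.

For any vector $x$, let $d_p(x)$ be $|U(p)|$ times the fraction of these probes that disagree with $x$. If $U(p)$ is empty, let $d_p\equiv0$. The function $d_p$ is public. Put
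$$g=\max\{1,\tau R/m\},\qquad\eta=N^{-5g}.$$
Say that $x$ is *misjudged* by $p$ if $|d_p(x)-\mathrm{dist}_{U(p)}(x,v(p))|>\delta R$.

**Lemma 3.2.** *An active player $p$ misjudges a fixed $x\in B_p$ with probability at most $2\eta^3$.*

**Proof:** Assume $U(p)\neq\emptyset$ and let $\sigma=kL\tau/|U(p)|$. Since $|U(p)|\le\min\{m,k\tau R\}$, we have $\sigma R\ge Lg$. The variable $\sigma d_p(x)$ is binomial, with mean $\sigma\,\mathrm{dist}_{U(p)}(x,v(p))\le4\sigma R$. By the Chernoff bound, it deviates from its mean by more than $\delta\sigma R$ with probability at most $2\exp(-\delta^2\sigma R/12)\le2\eta^3$. ∎

## 4 Algorithm Sieve

The input of Sieve is a finite public family $\Theta$ of *experts*. Expert $\theta$ suggests to each player $p$ a public set $J_\theta(p)$ of at most $s$ objects. The output is a public set $C(p)$ of at most $\tau R$ objects for each player. We want the sets $C(p)$ to retain most of the errors suggested by any given expert.

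The algorithm (Figure 2) repeatedly halves the sets $C(p)$. An expert gains weight when it has suggested a reported error that the weighted vote discarded. Discarded objects have few votes, so the total weight grows slowly, whatever the players report.

> (1) Set $C(p)=[m]$ for all $p$.
>
> (2) While the common size $\mu$ of the sets $C(p)$ exceeds $\tau R$:
>
> (2a) Each player $p$ probes $\tau$ independent uniform objects of $C(p)$. He reports the first of them that lies in $E(p)$, if there is one.
>
> (2b) Give each expert weight $1$. Then, with no further probing, do the following for $p=1,\dots,n$ in order.
>
> - The *vote* of an object $j$ is the fraction of the current weight held by experts $\theta$ with $j\in J_\theta(p)$.
> - Keep in $C(p)$ its $\lceil\mu/2\rceil$ objects with the largest votes, breaking ties by index.
> - If $p$ reported an object $j$ that has just been discarded, double the weight of every $\theta$ with $j\in J_\theta(p)$.

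*Figure 2: Algorithm Sieve. Steps 2a and 2b form the body of the loop.*

### 4.1 Analysis of Sieve

**Theorem 4.1.** *Sieve takes at most $\tau\lceil\log_2m\rceil$ rounds, and for every $\theta\in\Theta$,*
$$\mathbb E\sum_{p\text{ active}}\big|(E(p)\cap J_\theta(p))\setminus C(p)\big|\le\lceil\log_2m\rceil\cdot\frac{2m\log_2|\Theta|+6ns}{\tau}.$$

**Proof:** There are at most $\lceil\log_2m\rceil$ iterations. Fix one, and condition on the past and on the dishonest reports in it. Let $Z$ be the number of times that the weight of $\theta$ doubles.

For each player, the votes sum to at most $s$. A discarded object has no larger a vote than any of the $\lceil\mu/2\rceil$ kept objects, so its vote is at most $2s/\mu$. Each player therefore multiplies the total weight by at most $1+2s/\mu$. Hence $2^Z\le|\Theta|(1+2s/\mu)^n$, and
$$Z\le\log_2|\Theta|+3ns/\mu.\tag{2}$$

Let $p$ be active, and suppose that $C(p)$ contains $a$ of his errors at the start of the iteration. Since $\tau a\le\tau R<\mu$, he reports an error with probability $1-(1-a/\mu)^\tau\ge\tau a/(2\mu)$. By symmetry, each of these errors is reported with probability at least $\tau/(2\mu)$.

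Let $A_p$ be the set of objects of $E(p)\cap J_\theta(p)$ discarded in this iteration. It is determined by the reports of the players before $p$, so it is independent of the report of $p$. If he reports an object of $A_p$, the weight of $\theta$ doubles. Thus
$$\mathbb EZ\ge\frac{\tau}{2\mu}\,\mathbb E\sum_{p\text{ active}}|A_p|.$$
Combining this with (2) and $\mu\le m$ gives $\mathbb E\sum|A_p|\le(2m\log_2|\Theta|+6ns)/\tau$. Now sum over the iterations. ∎

## 5 Algorithm Refine

Refine carries out one phase. It first grows the sets $U(p)$ until they contain the errors worth correcting. It then corrects the estimates on those sets. The hints and Algorithm Decode, used in Figure 3, are defined in the next two subsections. Throughout,
$$s=(6q+3/\delta)R.$$

> (1) Set $U(p)=\emptyset$ for all $p$. Let $\Theta$ be the family of all sets $Y\subseteq\mathcal B$ with $|Y|\le K$.
>
> (2) Repeat Steps 2a–2c $k$ times.
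>
> (2a) Run Poll.
>
> (2b) For each $Y\in\Theta$ and each $p$, let $J_Y(p)$ be the lexicographically first hint for $Y$ in the view $(z(p),U(p),d_p)$. If there is none, let $J_Y(p)=\emptyset$.
>
> (2c) Run Sieve with these experts, and add $C(p)$ to $U(p)$.
>
> (3) Run Decode, and post the new estimates $z'(p)$.

*Figure 3: Algorithm Refine with radius $R$.*

### 5.1 From questionnaires to hints

A *view* is a triple $(z,U,d)$ consisting of a vector, a set of objects, and a real function on $\{0,1\}^m$. It represents what is publicly known about a player. Given a view and a list $Y$, let $Y_z$ be the set of members of $Y$ within distance $3R$ of $z$. Define
$$\mathrm{loss}_U(u,y)=\mathrm{dist}(u,y)+|\{j\notin U:\ u_j=y_j\ne z_j\}|.$$
This quantity does not increase when $U$ grows. It bounds the error of using $y$ on $U$ and $z$ elsewhere:
$$\mathrm{dist}_U(u,y)+\mathrm{dist}_{[m]\setminus U}(u,z)\le\mathrm{loss}_U(u,y).\tag{3}$$

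**Definition 5.1.** Fix a view and a list $Y$.

- A vector $u$ is *plausible* if $\mathrm{dist}(u,z)\le R$, $\mathrm{dist}(u,Y_z)\le R/(2c)$, and $|\mathrm{dist}_U(u,y)-d(y)|\le\delta R$ for all $y\in Y_z$.
- A vector $u$ is *settled* if some $y\in Y_z$ has $\mathrm{loss}_U(u,y)\le c\cdot\mathrm{dist}(u,Y_z)+10c\delta R$.
- A *hint* is a set $J\subseteq[m]\setminus U$ of size at most $s$ such that every plausible unsettled vector differs from $z$ on at least $\delta R$ objects of $J$.

These notions depend on $Y$ only through $Y_z$. This matters because a questionnaire for $X$ may depend on distant members of $X$, about which nothing is known.

**Lemma 5.1.** *If $X$ has a $(q,c)$-questionnaire, then in every view there is a hint for $X$.*

**Proof:** If no vector is plausible, take $J=\emptyset$. Otherwise fix a plausible $u_0$, and let $h$ agree with $u_0$ on $U$ and with $z$ elsewhere. Run the questionnaire on $h$, and denote its random output by $\mathbf x$. Let
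$$\pi_j=\Pr[j\text{ is probed}],\qquad\varphi_j=\Pr[\mathbf x\in X_z\text{ and }\mathbf x_j\ne z_j].$$
Then $\sum_j\pi_j\le q$ and $\sum_j\varphi_j\le3R$. So the set
$$J=\{j\notin U:\ \pi_j\ge1/(6R)\ \text{ or }\ \varphi_j\ge\delta\}$$
has size at most $s$.

Let $u$ be plausible, and put $F=\{j\notin U:u_j\ne z_j\}$ and $D=\mathrm{dist}(u,X_z)$. Note that $|F|\le R$. Assuming $|F\cap J|<\delta R$, we must show that $u$ is settled.

Obtain $u'$ from $h$ by flipping the coordinates in $F\setminus J$. On $U$, the vector $u'$ equals $u_0$, and both $u_0$ and $u$ are plausible. Outside $U$, it differs from $u$ only on $F\cap J$. Therefore
$$|\mathrm{dist}(u',y)-\mathrm{dist}(u,y)|\le3\delta R\qquad\text{for all }y\in X_z.\tag{4}$$
In particular, $\mathrm{dist}(u',X)\le D+3\delta R$.

Run the questionnaire on $u'$ with the same coins as on $h$. The two runs coincide unless the run on $h$ probes an object of $F\setminus J$, which has probability at most $1/6$. Hence the event
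$$\mathcal A:\quad\mathrm{dist}(\mathbf x,u')\le c(D+3\delta R)$$
has probability at least $1/2$.

We have $c(D+3\delta R)\le R$ and $\mathrm{dist}(u',z)\le\mathrm{dist}(u_0,z)+|F|\le2R$. So $\mathcal A$ implies $\mathbf x\in X_z$, and then (4) gives
$$\mathrm{dist}(\mathbf x,u)\le cD+(3c+3)\delta R.$$

The second term of $\mathrm{loss}_U(u,\mathbf x)$ is $M=|\{j\in F:\mathbf x_j\ne z_j\}|$. It satisfies
$$\mathbb E[M\cdot\mathbf 1_{\mathcal A}]\le|F\cap J|+\sum_{j\in F\setminus J}\varphi_j\le2\delta R.$$
Thus some outcome $x$ in $\mathcal A$ has $M\le4\delta R$. For this $x\in X_z$,
$$\mathrm{loss}_U(u,x)\le cD+(3c+7)\delta R\le cD+10c\delta R,$$
so $u$ is settled. ∎

### 5.2 Algorithm Decode

A player cannot afford to probe all of $U(p)$, and his poll is too small to choose reliably among all vectors of $B_p$. In Decode (Figure 4) he chooses only from a set that already has enough public weight. If there are vectors that fit his poll better, their weight is raised for the benefit of later players.

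> (1) Run Poll. Give each vector of $\mathcal B$ weight $1$.
>
> (2) With no further probing, do Steps 2a–2c for $p=1,\dots,n$ in order.
>
> (2a) Let $\nu_p$ be the distribution proportional to the current weights. Let $t_p$ be the least $t$ such that $\nu_p(\{x\in B_p:d_p(x)\le t\})\ge\eta^2$, or $\infty$ if there is no such $t$.
>
> (2b) If $t_p<\infty$, player $p$ draws $y$ from $\nu_p$ conditioned on $\{x\in B_p:d_p(x)\le t_p\}$. He lets $z'(p)$ equal $y$ on $U(p)$ and $z(p)$ elsewhere. If $t_p=\infty$, he sets $z'(p)=z(p)$.
>
> (2c) *Promote* every $x\in B_p$ with $d_p(x)<t_p$, by multiplying its weight by $1/\eta$.

*Figure 4: Algorithm Decode.*

**Lemma 5.2.** *Before Decode starts, fix a vector $x(p)\in X\cap B_p$ for each player in some set of active players. The expected number of these players that violate*
$$\mathrm{dist}_{U(p)}(z'(p),v(p))\le\mathrm{dist}_{U(p)}(x(p),v(p))+2\delta R\tag{5}$$
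*is at most $Km/\tau+1$.*

**Proof:** By the minimality of $t_p$, the vectors promoted at $p$ have $\nu_p$-measure less than $\eta^2$. This holds whatever $p$ posted. So each player multiplies the total weight by at most $1+\eta$. By (1), the final total is at most $2|\mathcal B|\le N^{5R}$.

A promotion multiplies a weight by $N^{5g}$. Hence each vector is promoted at most $R/g\le m/\tau$ times, and there are at most $Km/\tau$ players $p$ at which $x(p)$ is promoted.

For any other player of the set, $t_p\le d_p(x(p))$. So he draws a vector $y$ with $d_p(y)\le d_p(x(p))$, and (5) holds unless he misjudges $x(p)$ or $y$.

The first event has probability at most $2\eta^3$. For the second, let $W\subseteq B_p$ be the set of vectors that he misjudges. The distribution $\nu_p$ depends only on the polls of earlier players, so it is independent of his own poll. Lemma 3.2 then gives $\mathbb E\,\nu_p(W)\le2\eta^3$. Since $y$ is drawn conditionally on a set of measure at least $\eta^2$,
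$$\Pr[y\text{ is drawn and }y\in W]\le\mathbb E\,\nu_p(W)/\eta^2\le2\eta.$$
The two events contribute at most $4\eta n\le1$ to the expectation. ∎

### 5.3 Analysis of Refine

Call a player *eligible* in a phase if he is active and $D(p)\le R/(2c)$. An eligible player *fails* if
$$\mathrm{dist}(z'(p),v(p))>cD(p)+12c\delta R.$$

**Theorem 5.3.** *Refine takes $O(\tau\log N)$ rounds. Whatever the initial estimates are, the expected number of eligible players that fail is $O((Km+qn)\log^2N/\tau)$.*

**Proof:** There are $k+1$ calls to Poll and $k$ calls to Sieve, which gives the cost. Also $|U(p)|\le k\tau R$ throughout, as Poll requires.

Let $Y=X\cap\mathcal B$. Then $Y\in\Theta$, and $Y_{z(p)}=X_{z(p)}$ for every $p$. By Lemma 5.1, the set $J_Y(p)$ is always a hint for $X$. For an eligible player, a member of $X$ nearest to $v(p)$ lies in $B_p$, so $\mathrm{dist}(v(p),X_{z(p)})=D(p)$.

Call an eligible player *unlucky* in an iteration of Step 2 if either of the following holds:

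- he misjudges a member of $X\cap B_p$ in Step 2a;
- at least $\delta R/2$ objects of $E(p)\cap J_Y(p)$ lie outside $C(p)$ after Step 2c.

By Lemma 3.2, the expected number of players of the first kind is at most $2nK\eta^3\le K\le Km/\tau$. By (1), $\log_2|\Theta|\le5KR\log_2N$. So Theorem 4.1 bounds the expected number of the second kind by
$$\frac{2}{\delta R}\,\lceil\log_2m\rceil\,\frac{10mKR\log_2N+6n(6q+3/\delta)R}{\tau}=O\!\left(\frac{(Km+qn)\log^2N}{\tau}\right).$$
There are only $k=O(1)$ iterations.

Consider an eligible player who is never unlucky. In every iteration, $v(p)$ is plausible in his view. If it is unsettled, then $J_Y(p)$ contains at least $\delta R$ of his errors, all outside $U(p)$. More than $\delta R/2$ of them then enter $U(p)$. He has at most $R$ errors, so this cannot happen in all $k$ iterations. Hence $v(p)$ becomes settled, and it stays settled as $U(p)$ grows.

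When Decode starts, there is therefore a vector $x(p)\in X\cap B_p$ with
$$\mathrm{loss}_{U(p)}(v(p),x(p))\le cD(p)+10c\delta R.$$
Apply Lemma 5.2 to these vectors. By (3), a player who satisfies (5) has new error at most $cD(p)+10c\delta R+2\delta R$, so he does not fail. ∎

**Corollary 5.4.** *The main algorithm takes $O(\tau\log^2N)$ rounds. The expected number of honest players with no candidate of error at most $(c+\varepsilon/2)D(p)$ is $O((Km+qn)\log^3N/\tau)$.*

**Proof:** There are $O(\log N)$ phases, so it suffices to consider an honest player who never fails. He is eligible in the first phase, since $R\ge2cm$ there. Suppose that he is eligible at radius $R$ and that $R/2\ge2cD(p)$. His new error is at most $R/4+12c\delta R\le R/2$, so he is eligible at radius $R/2$. Thus he is eligible in every phase with $R\ge2cD(p)$.

Consider the last such phase. If $D(p)\ge1$, then $R<4cD(p)$, and the resulting error is at most $(c+48c^2\delta)D(p)=(c+\varepsilon/2)D(p)$. If $D(p)=0$, then $R=1$, and the error is at most $12c\delta<1$, so it is zero. ∎

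## 6 Coping with unknown $K$ and $q$

It is enough to guess the single number $b^*=|X|m+Q_c(X)n$.

**Proof of Theorem 1.1:** If $T\ge m$, every player probes everything, so assume $T<m$. We may also assume that $b^*\le nm$ and that $T$ is at least a large constant times $\log^7N$. Otherwise the claimed number of exceptions is at least $n$.

For each power of two $b$ with $N\le b\le2nm$, run the main algorithm $\lceil2\log_2N\rceil$ times with $K=\lfloor b/m\rfloor$ and $q=\lfloor b/n\rfloor$. Choose $\tau=\Theta(T/\log^4N)$ so that all runs together take at most $T/2$ rounds. Each player then applies Tournament, with $\gamma=\varepsilon/(4c)$, to his $O(\log^3N)$ candidates. This fits in the remaining rounds.

One guess satisfies $b^*\le b<2b^*$. For this guess, $K\ge|X|$, $q\ge Q_c(X)$ and $Km+qn\le4b^*$. By Corollary 5.4 and Markov's inequality, each of its runs has $O(b^*\log^3N/\tau)$ exceptions with probability at least $1/2$, given the earlier runs. So with probability at least $1-N^{-2}$, some run has at most this many exceptions.

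With probability at least $1-N^{-2}$, all the tournaments succeed. Every honest player who is not an exception in that run then has error at most
$$\Big(1+\frac{\varepsilon}{4c}\Big)\Big(c+\frac\varepsilon2\Big)D(p)\le(c+\varepsilon)D(p).\qquad∎$$

### 6.1 Two consequences

A list has *doubling dimension* at most $d$ if each of its balls can be covered by $2^d$ balls of half the radius.

**Corollary 6.1.** *Fix $\varepsilon>0$. In the setting of Theorem 1.1 there is a $T$-round algorithm such that, for every list $X$ of doubling dimension $d$, with probability at least $1-1/N$, all but $\tilde O((|X|m+2^{O(d)}n)/T)$ honest players have error at most $(1+\varepsilon)\,\mathrm{dist}(v(p),X)$.*

**Proof:** It suffices to give a $(2^{O(d)}\log^3N,\,1+O(\gamma))$-questionnaire for each constant $\gamma\le1/4$. We use the standard descent through nets. Start with any $y\in X$. For $r=2^{\lceil\log_2m\rceil},\dots,2,1$, take a maximal subset of $X$ with pairwise distances above $\gamma r$. At most $2^{O(d)}$ of its points lie within $6r$ of $y$. Replace $y$ by the winner of Tournament on these points.

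Let $D=\mathrm{dist}(v,X)$. If $\mathrm{dist}(y,v)\le4r$ and $D\le r$, one of the competing points is within $D+\gamma r$ of $v$. The winner is then within $(1+\gamma)(D+\gamma r)\le2r$ of $v$. By induction, this holds for every $r\ge D$. At the last such $r$, the distance is at most $(1+\gamma)(1+2\gamma)D$ if $D\ge1$, and less than $1$ if $D=0$. A final Tournament among all the winners completes the questionnaire. ∎

For a single community, the exceptions can be removed. This recovers the guarantee of [1].

**Corollary 6.2.** *In the setting of Theorem 1.1, suppose that $\alpha n$ honest players have vectors of diameter $D$, where $\alpha$ is given. Within $\tilde O(\lceil m/n\rceil/\alpha)$ rounds, with probability $1-O(1/N)$, all of them obtain error $O(D)$.*

**Proof:** Let $X$ consist of the vector of one member, so that $Q_1(X)=1$. By Theorem 1.1 with $c=\varepsilon=1$, after $\tilde O((m+n)/(\alpha n))$ rounds at least half of the members have error at most $2D$. Their outputs are within $3D$ of every member. Each player now runs Tournament on the posted outputs of $O(\log N/\alpha)$ random players. With probability $1-O(1/N)$, every player's sample contains such an output and every tournament succeeds. ∎

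## 7 A polynomial-time algorithm

In this section all players are honest, and they share coins through the billboard. Algorithm Cells (Figure 5) keeps them partitioned into *cells*. The members of a cell have the same estimate $z$ and the same set $U$, and nearly agree on $U$. One hint then serves the whole cell, so counting reports can replace the experts. The logarithmic factor in the error comes from the need to keep communities together when cells are split.

We use the random partition of [7], as analyzed in [17, Lemma 3.1].

**Fact 7.1.** *Given a pseudometric on $n$ points and $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$, such that any fixed set of diameter $t$ is split with probability $O(t\log(2n)/\Delta)$.*

Let $\delta=1/(96c^2)$, and let $A$ be a sufficiently large constant depending on $c$. Put
$$n_0=Am\ln N/\tau,\qquad\xi=1/(A\ln^2N).$$

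> Start with one cell and $z=0$. For $R=2^{\lceil\log_2(2m)\rceil},\dots,2,1$, all cells do the following in parallel.
>
> (1) Set $U=\emptyset$, and repeat Steps 1a and 1b $\lceil4/\delta\rceil$ times.
>
> (1a) Set $C=[m]$. While $\mu=|C|>\tau R$, the members report errors as in Step 2a of Sieve, and $C$ keeps its $\lceil\mu/2\rceil$ most reported objects. Then add $C$ to $U$.
>
> (1b) The members probe a common uniform sample of $\Theta(\tau\log^3N)$ objects of $U$. Scaling gives an estimate $\hat d$ of their pairwise distances on $U$. Split the cell by Fact 7.1, applied to $\hat d$ with $\Delta=\delta R/4$. The parts inherit $z$ and $U$.
>
> (2) If the cell has at least $n_0$ members, each $j\in U$ is probed by $\lceil A\ln N\rceil$ independently chosen random members, and $z_j$ is set to their majority.

*Figure 5: Algorithm Cells.*

**Proof of Theorem 1.3:** Run Cells $\lceil A\ln N\rceil$ times, and let each player apply Tournament to all his estimates. As before, we may assume that $T<m$ and that $T$ exceeds a suitable power of $\log N$. Take $\tau=T/\mathrm{polylog}\,N\ge A\ln N$. The expected load of a player in Step 2 is at most $2\tau$, and with high probability all loads are at most $4\tau$. (A player stops at this limit.) So the algorithm takes at most $T$ rounds and polynomial time.

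*Sampling guarantees.* By Chernoff bounds, the following hold throughout, with probability at least $1-N^{-3}$.

(i) In Step 1a for a cell $S$, let $e_j$ be the number of active members that err on $j$. Every discarded object with $e_j\ge n_0/2$ has $e_j\le8|S|/\tau$. Indeed, as in Theorem 4.1, its expected number of reports is at least $e_j\tau/(2\mu)\ge(A/4)\ln N$. It receives at least half of this expectation, whereas a discarded object has at most $2|S|/\mu$ reports.

(ii) In Step 1b, $|\hat d-\mathrm{dist}_U|\le\mathrm{dist}_U/4+\xi R$ for all pairs of members. In particular, each resulting cell has diameter at most $\delta R/2$ on $U$.

(iii) In Step 2, the majority agrees with a member $p$ on every object on which fewer than a third of the cell disagree with $p$. By (ii), the new estimate is then within $3\delta R/2$ of $v(p)$ on $U$.

*Groups.* Fix $D\in\{0,1,2,4,\dots\}$ with $D\le2m$, and put $q=Q_c(X)$. Assign each player with $D(p)\le D$ to a nearest $x\in X$, forming disjoint groups $G_x$. Ignore groups of size less than $n_0$, which contain at most $|X|n_0$ players in total.

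Consider one run, and only its phases with $R\ge AD\ln N$. In these phases $D\le\delta R/4$. A group is *alive* until it is split in Step 1b or is *neglected*, as defined below. We show by induction that at the start of each phase, the center $x$ of an alive group satisfies $\mathrm{dist}(x,z)\le R/2$. This holds initially, and it implies that the members of the group are active.

*Progress in Step 1a.* Consider a cell $S$ containing alive groups. Their centers are within $\delta R/2+2D\le\delta R$ of each other on $U$. Choose one center $x_0$, and put $d(y)=\mathrm{dist}_U(x_0,y)$. All these centers are plausible in the view $(z,U,d)$. Let $J$ be a hint for $X$ in this view, given by Lemma 5.1.

An unsettled center $x$ differs from $z$ on at least $\delta R$ objects of $J$. There are at most $2D$ objects on which more than half of $G_x$ disagree with $x$. So $J$ contains at least $\delta R/2$ objects on which $x$ differs from $z$ and at least half of $G_x$ err. Call $G_x$ neglected if at least $\delta R/4$ of these objects are discarded.

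Each such discarded object has $e_j\ge n_0/2$. By (i) and double counting,
$$\sum_{G_x\text{ neglected}}\frac{|G_x|}{2}\cdot\frac{\delta R}{4}\le|J|\cdot\frac{8|S|}{\tau}.$$
Since $|J|=O(qR)$, these groups contain $O(q|S|/\tau)$ players. Over all cells, steps and runs, the total is $\tilde O(qn/\tau)$.

If $x$ is unsettled and $G_x$ is not neglected, then $U$ gains more than $\delta R/4$ objects on which $x$ differs from $z$. So the center of a group that survives Step 1 is settled. By (3), it differs from $z$ on at most $10c\delta R$ objects outside $U$. By (iii), after Step 2,
$$\mathrm{dist}(x,z)\le10c\delta R+D+3\delta R/2\le R/4.$$
This completes the induction.

*Splitting.* By (ii), an alive group has $\hat d$-diameter at most $3D+\xi R$. By Fact 7.1, a single step splits it with probability $O((D/R+\xi)\log N)$. The sum over the phases under consideration is $O(1/A)\le1/2$. So with probability at least $1-N^{-3}$, for every $D$, every group has a run in which it is not split while alive.

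Unless it is neglected in that run, the group stays alive through the last phase considered. Its members then have an estimate with error $O(D\log N)$. For $D=0$ the last phase has $R=1$, and the error is zero. If no phase has $R\ge AD\ln N$, every vector has error $O(D\log N)$. Finally, sum the exceptions over the $O(\log N)$ values of $D$, and use for each player a value with $D(p)\le D\le2D(p)$. ∎

## 8 Lower bounds

**Proof of Theorem 1.2:** If we fix all coins and the vectors of all players other than $p$, the execution becomes a deterministic decision tree of depth $T$ in $v(p)$. We use this observation in each part.

(a) Since $T<Q_{2c+1}(X)$, the minimax theorem gives a distribution on vectors under which every depth-$T$ tree finds a $(2c+1)$-approximate nearest member of $X$ with probability less than $2/3$. Draw the players' vectors independently from it.

If $\mathrm{dist}(w(p),v(p))\le cD(p)$, then the member of $X$ nearest to $w(p)$ is within $(c+1)D(p)$ of $w(p)$, and hence within $(2c+1)D(p)$ of $v(p)$. So each player has error above $cD(p)$ with probability more than $1/3$. Averaging gives the required preferences.

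(b) Give each player an independent uniform vector among the first $4T$ unit vectors. A depth-$T$ tree is correct on at most $T+1$ of them, because all those not probed on its all-zero path receive the same output. So for some preferences, at least $n/2$ players err in expectation.

Let $X$ consist of the $q$ unit vectors that contribute most to this expectation. They contribute at least $qn/(8T)$. Probing their $q$ coordinates finds an exact nearest member of $X$, so $Q_1(X)\le q$.

(c) Draw $K$ independent uniform vectors. Give each to $\lfloor m/(2T)\rfloor\ge m/(4T)$ players, and give the remaining players the zero vector. The holders of a random vector probe at most $m/2$ of its entries in total. So each of them outputs it exactly with probability at most $2^{-m/2}\le1/4$.

With probability at least $1-K^2e^{-m/18}\ge3/4$, the random vectors have pairwise distances at least $m/3$. Hence for some list $X$ with this separation, at least $Km/(8T)$ holders err in expectation.

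For such a list, $O(\log K)$ uniform probes estimate all $K$ distances from any $v$ to within $m/20$, with probability at least $2/3$. The member with the smallest estimate is then within $\mathrm{dist}(v,X)+m/10$ of $v$. If $\mathrm{dist}(v,X)\ge m/10$, this is a $2$-approximation. Otherwise the separation forces it to be the nearest member. Thus $Q_2(X)=O(\log K)$. ∎

## References

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. *Theory of Computing Systems*, 45(2), 2009.

[2] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. Tuttle. Collaborate with strangers to find own preferences. In *Proc. 17th SPAA*, 2005.

[3] M.-F. Balcan and H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. arXiv:1612.00100, 2016.

[4] G. Bresler, G. H. Chen, and D. Shah. A latent source model for online collaborative filtering. In *Proc. NIPS*, 2014.

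[5] G. Bresler and M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. arXiv:1711.02198, 2017.

[6] G. Bresler, D. Shah, and L. F. Voloch. Regret guarantees for item-item collaborative filtering. arXiv:1507.05371, 2015.

[7] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Computing*, 34(2), 2004.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[9] S. Dasgupta, W. S. Lee, and P. M. Long. A theoretical analysis of query selection for collaborative filtering. *Machine Learning*, 51, 2003.

[10] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. 34th STOC*, 2002.

[11] S. Gilbert, R. Guerraoui, F. Malakouti Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *Proc. 22nd SPAA*, 2010.

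[12] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th COLT*, 1995.

[13] M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma, and Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

[14] A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[16] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[17] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. European Mathematical Society*, 9(2), 2007.

[18] A. Nisgav and B. Patt-Shamir. Improved collaborative filtering. In *Proc. 22nd ISAAC*, 2011.

[19] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *Proc. NeurIPS*, 2023. arXiv:2310.18786.
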